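# Bayes-Optimal Uniform Policy Identification: A Tight Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

When every query to a simulator or an expert is expensive, one would like to spend the budget as the Bayes-optimal learner does. We determine how well this learner can be approximated in polynomial time when the policy must be near-optimal from *every* state. Consider an episodic MDP with horizon $H$, $N$ step-state-action triples, known transitions, and an arbitrary Gaussian process prior on the rewards. We give an algorithm whose expected worst-state suboptimality is within a factor $\tilde O(H)$ of the best that any adaptive learner achieves with $T$ queries. At a constant noise level it uses $\tilde O(H^2)$ batches of $O(T)$ queries. Both factors are polylogarithmic in $N$ and independent of the kernel. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the factor $H$ is optimal up to logarithms. Uniformity is essential: for a single initial state, the problem is inapproximable within $2^{\log^\beta N}$ for every $\beta<1$, already at horizon three. The same inapproximability holds at constant horizon for the uniform objective when the prior is placed on the transitions.

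## 1 Introduction

In many control and design problems the learner may choose where to collect data, but each observation is costly. The resulting policy is often deployed from states that are not known in advance. Li et al. (2023) formalized this requirement as *uniform* policy identification. Their algorithm AE-LSVI rests on the idea that a learner needs to find the best actions, and need not learn the whole model.

However, existing guarantees do not capture this idea. They scale with the maximum information gain of the kernel, which measures the cost of learning the model everywhere. Under a Gaussian process (GP) prior, the right benchmark is the *Bayes-optimal* learner, which exploits every correlation and ignores all irrelevant uncertainty. That learner solves a dynamic program over posteriors, chooses among exponentially many policies, and is judged at a worst state that depends on the unknown rewards.

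In this work, we ask how closely an efficient algorithm can track the Bayes-optimal learner for every GP prior. The answer reverses the usual order of difficulty. A uniform guarantee needs at least as much data as a guarantee for one initial state, yet it is the uniform problem that can be approximated efficiently.

**Contributions** We propose AE-PD, a polynomial-time algorithm for MDPs with known transitions and GP rewards. Its uniform loss is within $\tilde O(H)$ of the Bayes-optimal loss, using $\tilde O(H^2)$ times as many queries and only $\tilde O(H^2)$ rounds of adaptivity (Theorem 4.2). We show that the factor $H$ cannot be improved in polynomial time beyond logarithms. We also show that no comparable result holds for a fixed initial state or for GP priors on the transitions (Theorem 4.3). In offline contextual Bayesian optimization, AE-PD attains the Bayes-optimal rate up to logarithms for every GP prior with Hölder sample paths (Corollary 5.1).

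## 2 Problem Statement

We consider an episodic MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$ and known transition kernel $\mathbb P$. We call $u=(h,s)$ a *position* and write $x=(u,a)$. There are $N=H|\mathcal S||\mathcal A|\ge2$ such triples. The reward vector $r\in\mathbb R^N$ is drawn from a known prior $\mathcal N(m_0,K_0)$. The learner may query any $x$, and observes $r(x)$ plus independent $\mathcal N(0,\lambda)$ noise.

For $H=1$ this is offline contextual Bayesian optimization (Char et al., 2019). For $H>1$ it is active reward learning with a GP model (Lindner et al., 2021).

A *policy* $\pi$ is a distribution over deterministic Markov policies, which includes stochastic Markov policies. Let $q_u^\pi(x)$ be the probability that $\pi$ visits $x$ when started at $u$. Then $\|q_u^\pi\|_1\le H$, and the value is $V_u^\pi(r)=\langle q_u^\pi,r\rangle$. Let $\pi^*(r)$ be the policy found by backward induction with a fixed tie-breaking rule, with value $V_u^*(r)$ and occupancy $q_u^*(r)$. The function $V_u^*$ is convex, and $q_u^*(r)$ is a subgradient at $r$.

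The *uniform loss* and the benchmark are

$$\ell(\pi,r)=\max_u\big(V_u^*(r)-V_u^\pi(r)\big),\qquad \mathrm{OPT}(T)=\inf\ \mathbb E\,\ell(\hat\pi,r).\tag{1}$$

The infimum is over all adaptive, randomized, computationally unbounded learners that make $T$ queries and output a policy $\hat\pi$. The maximum includes all steps $h$. Li et al. (2023) state their bound for $h=1$, and their proof gives it for every $h$.

Finally, for $x=(u,a)$ with $u=(h,s)$, define the advantage and the optimality gap

$$g_x^\pi(r)=r(x)+\sum_{s'}\mathbb P(s'|x)V^\pi_{h+1,s'}(r)-V_u^\pi(r),\qquad \Delta_x(r)=-g_x^{\pi^*(r)}(r)\ge0 ,$$

where values at step $H+1$ are zero. The advantage is linear in $r$, with $\|\nabla g_x^\pi\|_1\le2H$. Telescoping gives the performance difference identity (Kakade and Langford, 2002)

$$V_u^{\pi'}-V_u^\pi=\sum_xq_u^{\pi'}(x)\,g_x^\pi.\tag{2}$$

The sum $g_x^\pi+\Delta_x$ is the regret of $\pi$ at $u$ minus its expected regret at the next position. Together with (2), this gives

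$$|g_x^\pi+\Delta_x|\le\ell(\pi,\cdot),\qquad \max_x(g_x^\pi)_+\le\ell(\pi,\cdot)\le H\max_x(g_x^\pi)_+.\tag{3}$$

## 3 AE-PD Algorithm

The algorithm takes a budget $T$ and a tolerance $\zeta\in(0,1/2]$. We set

$$\iota=\log(N/\zeta),\qquad L=10\sqrt\iota .$$

It runs in rounds $t=0,1,\dots$ and collects one batch in each. We write $\mathcal N(m_t,K_t)$ for the posterior after $t$ batches and $\mathbb E_t$ for the expectation under it.

Represent $r=m_t+K_t^{1/2}\omega$ with $\omega\sim\mathcal N(0,I)$, and let $\phi_{t,x}$ be column $x$ of $K_t^{1/2}$. For a *design* $w\in\mathbb R^N_+$, let

$$\Sigma_t(w)=\Big(I+\lambda^{-1}\sum_xw_x\phi_{t,x}\phi_{t,x}^\top\Big)^{-1}.$$

For integer $w$, this is the posterior covariance of $\omega$ after $w_x$ further queries at each $x$.

Let $p_t$ be the *Thompson policy*, that is, the posterior law of $\pi^*(r)$. Its expected regret at $u$ is

$$R_{t,u}=\mathbb E_t\big[V_u^*(r)-V_u^{p_t}(r)\big]=\mathbb E_t\langle q_u^*(r),r-m_t\rangle=\operatorname{tr}G_{t,u},\qquad G_{t,u}=\mathbb E_t\big[K_t^{1/2}q_u^*(r)\,\omega^\top\big].\tag{4}$$

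By Gaussian integration by parts, $G_{t,u}$ is the Hessian at zero of the convex function $y\mapsto\mathbb E_tV_u^*(r+K_t^{1/2}y)$. It is therefore symmetric and positive semidefinite.

We credit a design with two kinds of progress:

$$D_{t,u}(w)=\operatorname{tr}\big(G_{t,u}(I-\Sigma_t(w))\big),\qquad e_{t,x}(w)=\sqrt{v_{t,x}^\top(I-\Sigma_t(w))\,v_{t,x}},\qquad v_{t,x}=K_t^{1/2}\nabla g_x^{p_t}.$$

The first is the expected decrease of the Thompson regret at $u$. The second is the standard deviation of the change in the estimated advantage of $x$. The design is chosen to minimize

$$J_t(w)=\mathbb E_t\max_u\Big[V_u^*(r)-V_u^{p_t}(r)-4L^3D_{t,u}(w)-3L\big\langle q_u^*(r),e_t(w)\big\rangle\Big]_+.\tag{5}$$

Intuitively, $J_t$ measures the regret at the worst position that is not matched by progress. The term $D_{t,u}$ addresses typical errors at $u$. The term $e_t$ addresses errors that are unlikely at any given position but likely to occur somewhere. Matrix inversion is operator convex, so $D_{t,u}$ and $e_{t,x}$ are concave in $w$, and $J_t$ is convex.

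> **Algorithm 1** AE-PD (Active Exploration with Posterior Designs)
>
> **Require:** prior $(m_0,K_0)$, budget $T$, tolerance $\zeta$, number of batches $B$
>
> 1. **for** $t=0,\dots,B-1$ **do**
> 2. &emsp;Choose $w_t$ minimizing $J_t$ over $\{w\ge0:\|w\|_1=T\}$, up to expected error $\zeta$.
> 3. &emsp;Draw $T'=\lceil(1+1/\lambda)T\rceil$ triples independently from $w_t/T$.
> 4. &emsp;Query them and update the posterior.
> 5. **end for**
> 6. Output $\hat\pi=\pi^*(m_B)$.

## 4 Theoretical Results

Our only assumption on the prior is a normalization.

**Assumption 1.** $|m_0(x)|\le1$ and $K_0(x,x)\le1$ for all $x$.

The main tool says that the *average* query counts of any good adaptive learner form a good non-adaptive design.

**Lemma 4.1.** *Fix a round $t$ and let $r\sim\mathcal N(m_t,K_t)$. Consider any adaptive learner with a fixed finite budget, possibly zero, and output $\pi^\circ$. Let $\bar w_x$ be its expected number of queries at $x$, and let $\epsilon=\mathbb E_t\ell(\pi^\circ,r)+\zeta$. Under Assumption 1,*

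$$R_{t,u}\le2L^2D_{t,u}(\bar w)+8HL^2\epsilon\quad\text{for all }u,\tag{6}$$

$$J_t(\bar w)\le17HL^3\epsilon.\tag{7}$$

The proof dilates the learner's final posterior by a factor $1+L^{-2}$. A uniformly good policy stays good under this dilation, because its quality is certified by only $N$ linear inequalities. On the other hand, dilation raises the expected optimal value unless $\bar w$ removes some of the uncertainty that matters.

We now state the main theorem. The proof is given in Appendix A.3.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds under Assumption 1. For every $T\ge1$, $\zeta\in(0,1/2]$ and $B\ge CH^2\iota^6$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\ell(\hat\pi,r)\le C\,H\,\iota^{3/2}\,\big(\mathrm{OPT}(T)+\zeta\big).$$

*The running time is polynomial in $N$, $T$, $B$, $1/\lambda$ and $1/\zeta$.*

In other words, if some learner reaches expected loss $\epsilon$ with $T$ queries, then AE-PD reaches $\tilde O(H\epsilon)$ with $\tilde O((1+1/\lambda)H^2T)$ queries. The comparison holds separately for each prior and each transition kernel. It needs no eigendecay, gap or coverage condition.

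The next theorem shows that the loss factor and the scope of this result are essentially tight. The proof is given in Appendix A.4.

**Theorem 4.3.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\beta\in(0,1)$ and let $\Psi=2^{\log^\beta N}$. There are constants $c>0$ and $H_0$ such that no randomized learner with running time $\mathrm{poly}(N,T)$ and at most $H^{O(1)}\Psi T$ queries guarantees*

$$\mathbb E\,\ell\le\rho\,\big(\mathrm{OPT}(T)+1/N\big)$$

*on all instances of any one of the following problems.*

*(a) **Horizon.** The setting of Theorem 4.2 with $\lambda=1$, and $\rho=cH/\sqrt{\log N}+\Psi$.*

*(b) **Fixed initial state.** The same setting with $H=3$ and $\rho=\Psi$, where $\ell$ and $\mathrm{OPT}$ refer to the regret at one given initial state.*

*(c) **Unknown transitions.** The uniform loss with $H\le H_0$ and $\rho=\Psi$, in the following model. Rewards are known, and each $x$ has two known possible successors. The first has probability $\Phi(f(x))$, where $\Phi$ is the standard normal distribution function and $f$ is a centered GP with a known kernel and unit variances. A query at $x$ returns a sampled successor.*

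Part (a) and Theorem 4.2 show that, with such a query allowance, the best polynomial-time ratio is $\tilde\Theta(H)$. Part (b) explains the role of uniformity. From a fixed start, a learner can choose among equally good branches so that they share the cost of learning, and this choice encodes an NP-hard problem. A uniform learner has to handle every branch. Part (b) also covers the criterion that maximizes over states only at $h=1$, since all states can be made equivalent at that step.

## 5 Application to Offline Contextual Bayesian Optimization

For $H=1$, the loss (1) is the simple regret in the worst context. Theorem 4.2 depends on $N$ only through logarithms, so it extends to continuous domains. The proof is given in Appendix A.5.

**Corollary 5.1.** *Let $\mathcal S\times\mathcal A=[0,1]^d$. Let $r$ be a GP that satisfies Assumption 1 and $|r(x)-r(x')|\le C_r\|x-x'\|_\infty^\alpha$, where $\alpha>0$ and $C_r$ is a random variable with $\mathbb EC_r^2<\infty$. Fix $c\ge1$. For $T\ge2$, AE-PD on a suitable grid uses $O(\log^6T)$ batches of $O(T)$ queries and satisfies*

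$$\mathbb E\sup_s\Big[\max_ar(s,a)-r(s,\hat\pi(s))\Big]\le O(\log^{3/2}T)\,\big(\mathrm{OPT}(T)+T^{-c}\big).$$

*The constants depend only on $d$, $\alpha$, $\lambda$, $c$ and $\mathbb EC_r^2$.*

This covers all Matérn and squared exponential priors. For comparison, Li et al. (2023, Corollary 5.1) obtain a loss of $\tilde O(\sqrt{\Gamma_k(T,\lambda)/T})$, where $\Gamma_k$ is the maximum information gain. Up to logarithms, AE-PD inherits this bound and every sharper polynomial rate that any learner achieves for the prior at hand.

AE-LSVI has no such property. Take $\lambda=1$, actions $\pm1$, and independent standard normals $\omega_0,\dots,\omega_n$. Let $r(0,a)=a\omega_0/2$ and $r(s,a)=\omega_s$ for $s=1,\dots,n$. AE-LSVI selects the context with the most uncertain value, so its first $n$ queries avoid context $0$ and its expected loss stays at $1/\sqrt{2\pi}$. Querying only context $0$ shows that $\mathrm{OPT}(T)\le1/T$ for every $n$.

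## 6 Related Work

Kernelized RL has mostly been analyzed through the information gain (Srinivas et al., 2010; Yang et al., 2020). With a generative model, uniform guarantees are given by Li et al. (2023), Yeh et al. (2023) and Kayal et al. (2025). These results allow unknown transitions and hold in the worst case over an RKHS ball. Instance-dependent designs (Fiez et al., 2019; Al Marjani and Proutiere, 2021) compete with learners that must be correct on every instance. A Bayes-optimal learner is under no such constraint.

Practical approximations to Bayes-optimal exploration include the knowledge gradient (Frazier et al., 2009), its contextual variants (Pearce and Branke, 2018), and information-based rules for MDPs (Lindner et al., 2021; Mehta et al., 2022). The value of information is not concave in general (Frazier and Powell, 2010), and the approximation bound of Wang and Powell (2016) assumes submodularity. Near-optimality is known for independent arms (Guha and Munagala, 2007) and, in cumulative regret, for particular Gaussian priors (Scarlett, 2018; Singhvi et al., 2026). Methods for explicitly listed hypotheses (Golovin et al., 2010; Chen et al., 2017) would need an exponentially long list for a GP. We know of no earlier polynomial-time approximation to the Bayes-optimal uniform loss under arbitrary GP priors.

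Several of our ingredients are known. The covariance form (4) of the Thompson regret is due to Russo and Van Roy (2016), and $D_{t,u}$ is a Bayesian A-optimality criterion (Chaloner and Verdinelli, 1995). Lemma A.1(b) adapts the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015). De et al. (2023) prove a related stability of polytopes under dilation. Lemma A.2 uses Maurey's empirical method (Pisier, 1981). The list argument in Appendix A.4 is standard for label cover (e.g., Dinur and Safra, 2004).

## 7 Conclusion

We showed that Bayes-optimal uniform policy identification with GP rewards can be approximated in polynomial time within a factor $\tilde\Theta(H)$, given a query overhead polynomial in $H$ and $\log N$. The problem becomes hard if the initial state is fixed or the prior is placed on the transitions. Our constants and logarithmic factors are not optimized, and we make no claim about practical performance. The running time is polynomial in $N$, and hence exponential in the dimension of a discretized domain. The least possible query overhead remains open, as does the case of independent priors on the transitions.

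## References

- A. Al Marjani and A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. ICML, 2021.
- K. Chaloner and I. Verdinelli. Bayesian experimental design: A review. Statistical Science, 1995.
- I. Char et al. Offline contextual Bayesian optimization. NeurIPS, 2019.
- Y. Chen, S. H. Hassani and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. AISTATS, 2017.
- V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probability Theory and Related Fields, 2015.
- A. De, S. Nadimpalli and R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.
- I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. Computational Complexity, 2011.
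- I. Dinur and S. Safra. On the hardness of approximating label-cover. Information Processing Letters, 2004.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
- P. Frazier and W. Powell. Paradoxes in learning and the marginal value of information. Decision Analysis, 2010.
- P. Frazier, W. Powell and S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. INFORMS Journal on Computing, 2009.
- D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. NeurIPS, 2010.
- S. Guha and K. Munagala. Approximation algorithms for budgeted learning problems. STOC, 2007.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Kayal, S. Vakili, L. Toni and A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. AISTATS, 2025.
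- X. Li, V. Mehta, J. Kirschner, I. Char, W. Neiswanger, J. Schneider, A. Krause and I. Bogunovic. Near-optimal policy identification in active reinforcement learning. ICLR, 2023.
- D. Lindner, M. Turchetta, S. Tschiatschek, K. Ciosek and A. Krause. Information directed reward learning for reinforcement learning. NeurIPS, 2021.
- V. Mehta, B. Paria, J. Schneider, S. Ermon and W. Neiswanger. An experimental design perspective on model-based reinforcement learning. ICLR, 2022.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.
- M. Pearce and J. Branke. Continuous multi-task Bayesian optimisation with correlation. European Journal of Operational Research, 2018.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
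- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
- P. Singhvi, Y. Zou and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
- Y. Wang and W. Powell. Finite-time analysis for the knowledge-gradient policy. arXiv:1606.04624, 2016.
- Z. Yang, C. Jin, Z. Wang, M. Wang and M. Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.
- S.-Y. Yeh et al. Sample complexity of kernel-based Q-learning. AISTATS, 2023.

## A Appendix

Throughout, $\theta=L^{-2}$ and $\eta=e^{-20\iota}=(\zeta/N)^{20}$. Note that $\iota>1$, $L>10$ and $H\le N$. Posterior variances never increase. Hence $\|\phi_{t,x}\|\le1$, and every linear functional $\langle y,r\rangle$ has posterior standard deviation at most $\|y\|_1$.

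### A.1 Auxiliary Results

**Lemma A.1.** *Let $(X_j)$ be at most $N$ jointly Gaussian variables with standard deviations $\sigma_j\le2N$. Then*

*(a)* $\ \mathbb E\max_j\big(|X_j-\mathbb EX_j|-L\sigma_j\big)_+\le\eta$,

*(b)* $\ \mathbb E\max_j(X_j+\sigma_j/L)_+\le8\,\mathbb E\max_j(X_j)_++\eta$,

*(c)* $\ \mathbb E\max_j\big(X_j+\theta(X_j-\mathbb EX_j)\big)_+\le8\,\mathbb E\max_j(X_j)_++2\eta$.

*Proof.* For a standard normal $\xi$ and $y\ge0$, we have $\mathbb E(|\xi|-y)_+\le e^{-y^2/2}$. Summing over $j$ gives (a). Part (c) follows from (a) and (b), since $\theta L=1/L$.

For (b), fix $y>0$ and let $I_y=\{j:\mathbb EX_j+L\sigma_j\ge y\}$. We claim that

$$\Pr\Big(\max_{j\in I_y}(X_j+\sigma_j/L)>y\Big)\le e^2\,\Pr\Big(\max_{j\in I_y}X_j>y\Big).\tag{8}$$

A constant $X_j$ either makes both probabilities equal to one or can be dropped. So assume $\sigma_j>0$, and let $Y_j=(X_j-y)/\sigma_j$ for $j\in I_y$. This variable has unit variance and mean $-b_j$ with $b_j\le L$.

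Let $E_j$ be the event that $j$ is the first index maximizing $Y$. Condition on the vector $(Y_k-\operatorname{Cov}(Y_k,Y_j)Y_j)_k$, which is independent of $Y_j$. All covariances are at most one, so $E_j$ now says that $Y_j$ lies in an upper half-line, with some endpoint $\tau\in[-\infty,\infty]$. With $\bar\Phi=1-\Phi$, the events $E_j\cap\{Y_j>-1/L\}$ and $E_j\cap\{Y_j>0\}$ have conditional probabilities

$$\bar\Phi\big(b_j+\max(\tau,-1/L)\big)\qquad\text{and}\qquad\bar\Phi\big(b_j+\max(\tau,0)\big).$$

The normal hazard rate is at most $L+1$ on $(-\infty,L]$. The first probability therefore exceeds the second by a factor of at most $\bar\Phi(b_j-1/L)/\bar\Phi(b_j)\le e^2$. Averaging and summing over $j$ proves (8).

Now integrate over $y>0$, using a union bound for the indices outside $I_y$. Each index contributes at most

$$\int_{\mathbb EX_j+L\sigma_j}^\infty\Pr(X_j+\sigma_j/L>y)\,dy\le\sigma_je^{-(L-1)^2/2}\le2Ne^{-40\iota}\le\eta/N.$$

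Since $e^2<8$, this proves (b). ∎

**Lemma A.2.** *Let $\hat w$ be the vector of counts drawn in line 3 of round $t$. Then $\mathbb E\,\Sigma_t(\hat w)\preceq\Sigma_t(w_t)$, where the expectation is over that draw.*

*Proof.* Drop the index $t$ and let $x_1,\dots,x_{T'}$ be the draws. For any vector $y$, the ridge regression identity gives

$$y^\top\Sigma(\hat w)y=\min_\alpha\ \Big\|y-\sum_i\alpha_i\phi_{x_i}\Big\|^2+\lambda\|\alpha\|^2.$$

Let $W=\lambda^{-1}\sum_xw_x\phi_x\phi_x^\top$ and $v=(I+W)^{-1}y$. Choose $\alpha_i=\frac T{\lambda T'}\langle v,\phi_{x_i}\rangle$. Then

$$\mathbb E\sum_i\alpha_i\phi_{x_i}=Wv=y-v,\qquad\mathbb E\|\alpha\|^2=\frac T{\lambda T'}v^\top Wv\le\frac{v^\top Wv}{1+\lambda}.$$

The summands are independent and $\|\phi_x\|\le1$, so their total variance is at most $\mathbb E\|\alpha\|^2$. Hence $\mathbb E\,y^\top\Sigma(\hat w)y\le\|v\|^2+v^\top Wv=y^\top\Sigma(w)y$. ∎

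The next lemma bounds the total relative progress that can be made at any one place. From now on, $\mathbb E_t$ also conditions on $w_t$, and we let $M_{t,x}=\mathbb E_t\Delta_x(r)+\zeta$.

**Lemma A.3.** *With probability at least $1-\eta^2$, for all $u$ and $x$,*

$$\sum_{t<B}\frac{D_{t,u}(w_t)}{R_{t,u}+\zeta}\le L^2,\qquad\sum_{t<B}\frac{e_{t,x}(w_t)^2}{M_{t,x}^2}\le5L^4.\tag{9}$$

*Proof.* Fix $t$, and let $\mathbb E'$ condition on the past and on the counts $\hat w$ of round $t$. Let $\mu=\mathbb E_{t+1}\omega$. Under $\mathbb E'$, the vector $\mu$ has law $\mathcal N(0,I-\Sigma_t(\hat w))$, and $\mathbb E'[\mu\mid\omega]=(I-\Sigma_t(\hat w))\omega$.

Since $r-m_{t+1}=K_t^{1/2}(\omega-\mu)$, equation (4) gives $\mathbb E'R_{t+1,u}=\operatorname{tr}(G_{t,u}\Sigma_t(\hat w))$. By Lemma A.2,

$$\mathbb E_tR_{t+1,u}\le R_{t,u}-D_{t,u}(w_t).\tag{10}$$

Next, $\Delta_x$ is a $2H$-Lipschitz function of $\omega$ with mean gradient $-v_{t,x}$. Integration by parts gives $\mathbb E'[\Delta_x\omega]=-v_{t,x}$. Suppose $e:=e_{t,x}(\hat w)>0$, and let

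$$\xi=-\langle v_{t,x},\mu\rangle/e,\qquad\rho=M_{t+1,x}/M_{t,x}.$$

Then $\xi$ is standard normal, $\mathbb E'\rho=1$, and $\mathbb E'[M_{t+1,x}\xi]=\mathbb E'[\Delta_x\xi]=e$. By Cauchy–Schwarz,

$$\frac{e^2}{M_{t,x}^2}=\big(\mathbb E'[(\rho-1)\xi]\big)^2\le\mathbb E'(\sqrt\rho-1)^2\cdot\mathbb E'\big[(2\rho+2)\xi^2\big].$$

The Gaussian Poincaré inequality gives $\mathbb E'\rho^2\le1+4H^2/\zeta^2$. Therefore

$$\mathbb E'[\rho\xi^2]\le L^2+(\mathbb E'\rho^2)^{1/2}\big(\mathbb E'[\xi^4\mathbf 1\{|\xi|>L\}]\big)^{1/2}\le L^2+1.$$

It follows that $e^2/M_{t,x}^2\le5L^2(1-\mathbb E'\sqrt\rho)$, which also holds when $e=0$. Averaging over $\hat w$ with Lemma A.2 yields

$$\mathbb E_t\sqrt{M_{t+1,x}}\le\Big(1-\frac{e_{t,x}(w_t)^2}{5L^2M_{t,x}^2}\Big)\sqrt{M_{t,x}}.\tag{11}$$

Both (10) and (11) have the form $\mathbb E_tW_{t+1}\le(1-\gamma_t)W_t$, with $W_t=R_{t,u}+\zeta$ or $W_t=\sqrt{M_{t,x}}$. In both cases $W_t\ge\zeta$ and $W_0\le4N^2$. The process $W_t\exp(\sum_{i<t}\gamma_i)$ is a supermartingale, so

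$$\Pr\Big(\sum_{t<B}\gamma_t>L^2\Big)\le4N^2\zeta^{-1}e^{-100\iota}.$$

A union bound over at most $2N$ processes proves the lemma. ∎

### A.2 Proof of Lemma 4.1

We drop the index $t$. Let $\mathcal D$ be the learner's transcript, including its output. Given $\mathcal D$, the vector $\omega$ has law $\mathcal N(\mu,\Sigma)$, where $\Sigma$ is $\Sigma(\cdot)$ evaluated at the realized query counts. The laws of total expectation and total variance, the bound $\Sigma\preceq I$, and operator convexity of the inverse give

$$\mathbb E\mu=0,\qquad\mathbb E\mu\mu^\top=I-\mathbb E\Sigma,\qquad\mathbb E\Sigma^{1/2}\succeq\mathbb E\Sigma\succeq\Sigma(\bar w).\tag{12}$$

Let $z\sim\mathcal N(0,I)$ be independent of $\mathcal D$, and define

$$\tilde r=m+K^{1/2}z,\qquad\hat r=m+K^{1/2}(\mu+\Sigma^{1/2}z),\qquad\hat r_\theta=m+K^{1/2}\big(\mu+(1+\theta)\Sigma^{1/2}z\big).$$

The pair $(\mathcal D,\hat r)$ has the same law as $(\mathcal D,r)$. The vector $\tilde r$ also has law $\mathcal N(m,K)$, but it is independent of $\mathcal D$.

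**Proof of (6).** By the subgradient inequality at $\tilde r$, independence, (12) and $G_u\succeq0$,

$$\begin{aligned}\mathbb EV_u^*(\hat r_\theta)-\mathbb EV_u^*(\tilde r)&\ge\mathbb E\langle q_u^*(\tilde r),\hat r_\theta-\tilde r\rangle\\&=\operatorname{tr}\Big(G_u\big((1+\theta)\mathbb E\Sigma^{1/2}-I\big)\Big)\\&\ge\theta R_u-(1+\theta)D_u(\bar w).\end{aligned}$$

For an upper bound, note that

$$\mathbb EV_u^*(\tilde r)=\mathbb EV_u^*(\hat r)\ge\mathbb EV_u^{\pi^\circ}(\hat r)=\mathbb EV_u^{\pi^\circ}(\hat r_\theta).$$

The last equality holds because $V_u^{\pi^\circ}$ is linear, and $\hat r$ and $\hat r_\theta$ have the same mean given $\mathcal D$. By (3) and Lemma A.1(c), applied conditionally on $\mathcal D$,

$$\mathbb EV_u^*(\hat r_\theta)-\mathbb EV_u^*(\tilde r)\le\mathbb E\,\ell(\pi^\circ,\hat r_\theta)\le H\,\mathbb E\max_x\big(g_x^{\pi^\circ}(\hat r_\theta)\big)_+\le8H\epsilon.$$

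Combining the two bounds and dividing by $\theta$ proves (6).

**Proof of (7).** Let $\tilde\pi=\pi^*(\tilde r)$, and define

$$X_u=V_u^{\pi^\circ}(\hat r)-V_u^p(\hat r),\qquad Y_x=g_x^p(\tilde r)-g_x^p(\hat r).$$

Applying (2) at $\tilde r$ and at $\hat r$ gives

$$V_u^*(\tilde r)-V_u^p(\tilde r)=\big[V_u^{\tilde\pi}(\hat r)-V_u^{\pi^\circ}(\hat r)\big]+X_u+\sum_xq_u^{\tilde\pi}(x)Y_x.\tag{13}$$

The bracket is at most $\ell(\pi^\circ,\hat r)$. Given $\mathcal D$, the variables $X_u$ and $Y_x$ are jointly Gaussian with standard deviations at most $2H$. Every Gaussian $X$ satisfies $|\mathbb EX|+L\operatorname{sd}(X)\le2L\,\mathbb E|X|$. By Lemma A.1(a), there is thus a single variable $\Xi\ge0$ with $\mathbb E\Xi\le2\eta$ such that, for all $u$ and $x$,

$$|X_u|\le2L\,\mathbb E\big[|X_u|\ \big|\ \mathcal D\big]+\Xi,\qquad|Y_x|\le2L\,\mathbb E\big[|Y_x|\ \big|\ \mathcal D\big]+\Xi.\tag{14}$$

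The variable $X_u$ is the regret of $p$ at $u$ minus that of $\pi^\circ$, so $\mathbb E|X_u|\le R_u+\epsilon$. Also $Y_x=\langle v_x,(I-\Sigma^{1/2})z-\mu\rangle$. Using $(I-\Sigma^{1/2})^2\preceq I-\Sigma$ and (12), we get $\mathbb EY_x^2\le2e_x(\bar w)^2$.

Insert (14) into (13) and average over $\mathcal D$ with $z$ held fixed. The policy $\tilde\pi$ depends only on $z$, while the conditional expectations in (14) depend only on $\mathcal D$. Hence, for every $u$,

$$V_u^*(\tilde r)-V_u^p(\tilde r)\le\mathbb E\big[\ell(\pi^\circ,\hat r)+(H+1)\Xi\ \big|\ z\big]+2L(R_u+\epsilon)+3L\langle q_u^*(\tilde r),e(\bar w)\rangle.$$

The first term on the right does not depend on $u$, and its mean is at most $\epsilon$. By (6), we have $2LR_u\le4L^3D_u(\bar w)+16HL^3\epsilon$. Therefore $J(\bar w)\le(1+2L+16HL^3)\epsilon\le17HL^3\epsilon$. ∎

### A.3 Proof of Theorem 4.2

Let $Z_t$ be the maximum inside the expectation in (5), evaluated at $w_t$ and the true $r$. Run any $T$-query learner on the same $r$ with fresh noise. Conditionally on our first $t$ batches, it is a learner to which Lemma 4.1 applies. Averaging (7) over our history and taking the infimum over learners gives

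$$\mathbb EZ_t=\mathbb EJ_t(w_t)\le18HL^3\big(\mathrm{OPT}(T)+\zeta\big).\tag{15}$$

Let $\mathcal L_t=\mathbb E\,\ell(\pi^*(m_t),r)+\zeta$ and $n=\lceil10^6H^2L^{10}\rceil$. We will show that, whenever $t_0+n\le B$,

$$\mathcal L_{t_0+n}\le\tfrac12\mathcal L_{t_0}+O(HL^3)\big(\mathrm{OPT}(T)+\zeta\big).\tag{16}$$

Since $\ell(\pi^*(m_t),r)\le2H\|r-m_t\|_\infty$, we have $\mathcal L_t\le3N^2$ for every $t$. Applying (16) $O(\iota)$ times, ending at round $B$, then proves the loss bound.

Fix $t_0$, and write $\pi_0=\pi^*(m_{t_0})$, $\ell_0=\ell(\pi_0,r)$ and $\mathcal L=\mathcal L_{t_0}$. Below, $t$ ranges over $\{t_0,\dots,t_0+n-1\}$.

**Step 1: averaging the Thompson policies.** Let $\bar p=\frac1n\sum_tp_t$, and define

$$\bar R=\max_{t,u}\,(R_{t,u}+\zeta),\qquad\bar M=\max_t\ \max_{x:\,\Delta_x(r)=0}M_{t,x}.$$

By the definition of $Z_t$, for every $u$,

$$V_u^*(r)-V_u^{\bar p}(r)\le\frac1n\sum_t\Big(Z_t+4L^3D_{t,u}(w_t)+3L\langle q_u^*(r),e_t(w_t)\rangle\Big).$$

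The vector $q_u^*(r)$ does not depend on $t$, has mass at most $H$, and is supported on $\{x:\Delta_x(r)=0\}$. On the event (9), Cauchy–Schwarz therefore gives

$$\ell(\bar p,r)\le\frac1n\sum_tZ_t+\frac{4L^5}n\,\bar R+\frac{7HL^3}{\sqrt n}\,\bar M.\tag{17}$$

Since $\ell(\bar p,r)\le2H\|r\|_\infty$, the complement of this event contributes at most $2H\sqrt{2N}\,\eta\le\zeta$ to $\mathbb E\,\ell(\bar p,r)$.

**Step 2: bounding $\bar R$.** Let $\ell^{\max}=\max_t\mathbb E_t\ell_0$. Doob's maximal inequality and $\mathbb E\ell_0^2\le4N^3$ give

$$\Pr(\ell^{\max}>y)\le\min\big(\mathcal L/y,\ 4N^3/y^2\big).$$

Integrating separately below $\zeta$, up to $4N^3/\zeta$, and beyond, we get

$$\mathbb E\,\ell^{\max}\le2\zeta+\mathcal L\log(4N^3/\zeta^2)\le L^2\mathcal L.$$

Apply (6) to the learner that makes no query and outputs $\pi_0$. This gives $R_{t,u}\le8HL^2(\ell^{\max}+\zeta)$, and so $\mathbb E\bar R\le9HL^4\mathcal L$.

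**Step 3: bounding $\bar M$.** Write $g_x=g_x^{\pi_0}(r)$. Let $\sigma_x$ be its posterior standard deviation at time $t_0$, which bounds those at later times. By Lemma A.1(b) and (3),

$$Y:=\max_x(g_x+\sigma_x/L)_+\quad\text{satisfies}\quad\mathbb EY\le8\mathcal L.$$

By Lemma A.1(a), there are variables $\Xi_t\ge0$ with $\mathbb E\Xi_t\le\eta$ such that $-\mathbb E_tg_x\le-g_x+L\sigma_x+\Xi_t$ for all $x$.

Suppose $\Delta_x(r)=0$. Then $g_x\ge-\ell_0$ by (3), and hence $\sigma_x\le L(Y+\ell_0)$. Using (3) once more,

$$M_{t,x}\le-\mathbb E_tg_x+\mathbb E_t\ell_0+\zeta\le\ell_0+L^2(Y+\ell_0)+\Xi_t+\ell^{\max}+\zeta.$$

Thus $\mathbb E\bar M\le11L^2\mathcal L+n\eta$.

Substitute (15) and Steps 2 and 3 into (17). Since $36HL^9/n+77HL^5/\sqrt n\le1/4$ and $HL^3\sqrt n\,\eta=O(\zeta)$, we obtain

$$\mathbb E\,\ell(\bar p,r)\le\tfrac14\mathcal L+O(HL^3)\big(\mathrm{OPT}(T)+\zeta\big).\tag{18}$$

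**Step 4: returning to the greedy policy.** Let $m'=m_{t_0+n}$, $\pi_1=\pi^*(m')$ and $r'=2m'-r$. By linearity and the optimality of $\pi_1$ for $m'$,

$$V_u^{\bar p}(r)-V_u^{\pi_1}(r)=2\big[V_u^{\bar p}(m')-V_u^{\pi_1}(m')\big]+V_u^{\pi_1}(r')-V_u^{\bar p}(r')\le\ell(\bar p,r').$$

So $\ell(\pi_1,r)\le\ell(\bar p,r)+\ell(\bar p,r')$. Given the first $t_0+n$ batches, $\bar p$ is fixed and $r'$ has the same law as $r$. Hence $\mathbb E\,\ell(\pi_1,r)\le2\,\mathbb E\,\ell(\bar p,r)$, and (18) implies (16).

**Running time.** Only line 2 needs an argument. Draw $n_0$ posterior samples and solve the MDP for each. Estimate $q_u^{p_t}$, $v_{t,x}$ and $G_{t,u}$ by sample means, and project the last onto the positive semidefinite cone. Replace the outer expectation in (5) by an average over $n_0$ fresh samples. The result is an explicit convex function $\hat J_t$.

Since $0\preceq I-\Sigma_t(w)\preceq I$, the estimation errors control the errors in $D_{t,u}(w)$ and $e_{t,x}(w)$ uniformly in $w$. The integrand in (5) is at most $2H\|r\|_\infty$. It depends on $w$ only through at most $2N$ numbers in $[0,2N^2]$, and is $\mathrm{poly}(N,L)$-Lipschitz in them. A standard covering bound therefore gives

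$$\mathbb E\sup_w|\hat J_t(w)-J_t(w)|\le\mathrm{poly}(N,L)/\sqrt{n_0}.$$

This is at most $\zeta/4$ for some $n_0=\mathrm{poly}(N/\zeta)$. The ellipsoid method minimizes $\hat J_t$ over the simplex to within $\zeta/2$ in polynomial time. Hence $\mathbb E[J_t(w_t)-\min_wJ_t(w)]\le\zeta$, which is all that (15) uses. ∎

### A.4 Proof of Theorem 4.3

We use the following PCP theorem.

**Theorem A.4** (Dinur et al., 2011). *For every $\beta_2<1$ there is a constant $k$ for which the following is NP-hard. The input is a system of size $n$ of explicitly tabulated constraints, each on $k$ variables over a finite alphabet. The task is to distinguish satisfiable systems from those in which every assignment satisfies at most a $2^{-\log^{\beta_2}n}$ fraction of the constraints.*

We call the two cases YES and NO. Fix $\beta<\beta_1<\beta_2<1$ and let $\kappa=\lfloor2^{\log^{\beta_1}n}\rfloor$. Let $M$ be the number of constraints. We may assume that each has exactly $k$ distinct variables and at least one satisfying assignment. Then $\sum_v\deg(v)=kM$.

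Our instances have $\kappa\le N\le n^{O(1)}$, $T\le n^{O(1)}$ and $H\le\kappa$. Thus $\Psi\sqrt{\log N}=o(\kappa)$, and the learner makes at most $\kappa^{O(1)}T$ queries.

In each part, we show that a learner with the stated guarantee has small expected loss in the YES case, and that every learner has large expected loss in the NO case. We can estimate the expected loss in randomized polynomial time by sampling the environment to polynomial precision, running the learner, and evaluating its output by dynamic programming. Such a learner would therefore give $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Lemma A.5.** *In the NO case, suppose lists of labels $\Lambda_v$ satisfy $\sum_v\deg(v)|\Lambda_v|\le\gamma kM$ with $\gamma=\kappa^{O(1)}$. Then, for large $n$, at least half of the constraints have no satisfying assignment within the lists.*

*Proof.* By Markov's inequality, at least three quarters of the constraints have total list size at most $4\gamma k$. For these, the product of the list sizes is at most $(4\gamma)^k$. If the claim failed, choosing a uniform label from each nonempty list would satisfy an expected fraction of at least $\frac14(4\gamma)^{-k}>2^{-\log^{\beta_2}n}$ of the constraints. ∎

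**Parts (a) and (b).** For each variable $v$ and label $\sigma$, create a *block* of $b\deg(v)$ *coin* states, where $b=16n^2\kappa^2$. Each coin $i$ carries an independent standard normal $\omega_i$. The MDP repeats a cycle of three steps.

1. From the start state, it moves to a uniformly random constraint.
2. The agent picks a satisfying assignment $\alpha$ of that constraint. The MDP picks a uniform variable $v$ of the constraint and moves to a uniform coin in block $(v,\alpha(v))$.
3. At coin $i$, the agent picks $a\in\{\pm1\}$, earns $a\omega_i$, and returns to the start state.

All other rewards are zero. We duplicate actions so that all states share one action set. Assumption 1 holds, and we set $T=\kappa bkM$.

*YES case.* Consider the learner that knows a satisfying assignment and queries each coin in its blocks $\kappa$ times. It then plays that assignment, and at each coin it plays the sign of the posterior mean. Its expected regret at a queried coin is

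$$\sqrt{2/\pi}\,\Big(1-\sqrt{\kappa/(\kappa+1)}\Big)\le1/(2\kappa).$$

Let $\nu$ be the largest deviation of a block average of $|\omega_i|$ from $\sqrt{2/\pi}$. There are at most $n^2$ blocks, so $\mathbb E\nu\le n/\sqrt b=1/(4\kappa)$. The choice of assignment costs at most $2\nu$ per cycle. Hence the expected regret of a full cycle is at most $1/\kappa$.

For $H=3$ and the regret at the start state, this gives $\mathrm{OPT}(T)\le1/\kappa$. For $H=\kappa$ and the uniform loss, an initial partial cycle costs at most $2\max_i|\omega_i|$, so $\mathrm{OPT}(T)=O(\sqrt{\log N})$.

*NO case.* Put $\sigma$ in $\Lambda_v$ if the learner queried at least half of the coins in block $(v,\sigma)$. The query bound implies the hypothesis of Lemma A.5. So at half of the constraints, every action leads to an unqueried coin with probability at least $1/(2k)$. The posterior of such a coin is standard normal, and each action there has expected gap $\sqrt{2/\pi}$. The regret is the expected sum of the gaps along the trajectory. Every learner therefore has expected regret at least $\lfloor H/3\rfloor/(6k)$ at the start state.

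For (a), take $H=\kappa$. The guarantee gives loss $O(cH)+o(H)$ in the YES case, which is below $H/(40k)$ for small $c$. The loss in the NO case is at least $H/(20k)$. For (b), take $H=3$. The guarantee gives loss at most $2\Psi/\kappa=o(1)$ in the YES case, against at least $1/(6k)$ in the NO case.

**Part (c).** For each variable $v$, copy $j\in[\deg(v)]$ and label $\sigma$, create a *group* of $\kappa^2$ *links*. Each link has success probability $\Phi(\omega)$ for its own independent standard normal $\omega$. These probabilities are independent and uniform on $[0,1]$.

There is a decision state for each constraint on variables $v_1,\dots,v_k$ and each choice of copies $j_1,\dots,j_k$. An action selects a satisfying assignment $\alpha$ and one link from each group $(v_i,j_i,\alpha(v_i))$. It leads to its own chain of $k$ states, in which actions have no effect. The $i$-th state of the chain continues with the success probability of the $i$-th link, and otherwise moves to a sink. The chain ends in a goal state that pays $1$ once, and all other rewards are zero. We set $H=H_0=k+2$ and $T=\kappa^5kM$.

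Regret can occur only at decision states. Except with probability $n^{O(1)}e^{-\kappa}$, every group contains a link with success probability at least $1-1/\kappa$. In that event, every decision state has optimal value at least $1-k/\kappa$ at step one.

*YES case.* Query each link in the groups of a satisfying assignment $\kappa^3$ times, and use the empirically best link of each group. By Hoeffding's inequality, all estimates are accurate to $1/\kappa$ except with probability $n^{O(1)}e^{-\kappa}$. The chosen links then succeed with probability at least $1-3/\kappa$. No value exceeds $1$, so $\mathrm{OPT}(T)=O(1/\kappa)$, and the guarantee gives loss $o(1)$.

*NO case.* For each $v$, choose the copy $j(v)$ with the fewest queried groups, and let $\Lambda_v$ list the labels of those groups. Then $\sum_v\deg(v)|\Lambda_v|$ is at most the number of queries. By Lemma A.5, there is a decision state at which every action uses an unqueried link. There, every policy has posterior expected value at most $1/2$. The expected uniform loss is therefore at least $1/2-o(1)$. ∎

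### A.5 Proof of Corollary 5.1

Take $\zeta=T^{-c}$ and a product grid of mesh at most $\tau$, where $\tau^\alpha=T^{-c-1}$. Then $\iota=O(\log T)$.

Convert any learner on $[0,1]^d$ into a learner on the grid by rounding its queries and its output actions. Rounding the output costs at most $C_r\tau^\alpha$. Given $r$, rounding the queries shifts the mean of each observation by at most $C_r\tau^\alpha$. By the chain rule for relative entropy and Pinsker's inequality, the law of the transcript changes by at most $C_r\tau^\alpha\sqrt{T/\lambda}$ in total variation. The loss never exceeds $C_r$, so the benchmark on the grid is at most

$$\mathrm{OPT}(T)+\tau^\alpha\big(\mathbb EC_r+\sqrt{T/\lambda}\,\mathbb EC_r^2\big)=\mathrm{OPT}(T)+O(T^{-c}).$$

Apply Theorem 4.2 with $H=1$, and extend the output to all contexts through the nearest grid point. The extension adds at most $2C_r\tau^\alpha$ to the loss. ∎
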